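\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R} \def\C{\mathbb C} \def\F{\mathbb F}
\def\cA{\mathcal A} \def\cC{\mathcal C} \def\cL{\mathcal L}
\DeclareMathOperator{\ord}{ord} \DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag} \DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Var}{Var} \DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range} \DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re} \DeclareMathOperator{\im}{Im}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rema}{Remark}

\begin{document}
\title{\bf Approximation by matrices simultaneously diagonalizable via congruence:
an exponential lower bound and a universality theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
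\maketitle

\begin{abstract}
We study limits of collections of Hermitian matrices that are simultaneously
diagonalizable via congruence (SDC). For infinitely many $n$ we construct $145$
rational symmetric matrices of order $n$, one of them nonsingular, that form a limit
of real SDC collections and have the following property. For all sufficiently small
$\varepsilon$, every congruence that diagonalizes a collection within distance
$\varepsilon$ of them has condition number at least $\varepsilon^{-2^{\Omega(n)}}$.
These matrices are the slices of a tensor of border rank $n$ whose $n$-term border
decompositions over $\C$ all have order $2^{\Omega(n)}$. Hence the exponential upper
bound of Lehmkuhl and Lickteig on this order cannot be replaced by a polynomial one.
We also show that any two nested closed semialgebraic sets are the parameter sets on
which one affine family of singular real symmetric triples can be approximated by real
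and by complex SDC triples, respectively.
\end{abstract}

\section{Introduction}

\textbf{Notations and preliminaries}.
Throughout, $\F$ is $\R$ or $\C$. Hermitian matrices $C_0,\ldots,C_m\in\F^{n\times n}$ are called
\begin{enumerate}[(i)]
\item $\F$-\textit{SDC} if all $P^*C_iP$ are diagonal for one nonsingular $P\in\F^{n\times n}$;
\item $\F$-\textit{ASDC} (almost SDC \cite{WJ}) if they form a limit of $\F$-SDC collections.
\end{enumerate}
A collection is \textit{singular} if its span contains no nonsingular matrix. We use the
spectral norm and put $\cond(P)=\|P\|\|P^{-1}\|$. For a Puiseux series in $\eta$,
$\ord$ is the least exponent that occurs. For arrays of series it is the minimum over
the entries.

A \textit{border decomposition} of a tensor $T$ with $n$ terms and order $q$ is an identity
\begin{equation}\label{eq:border}
\sum_{j=1}^n u_j(\eta)\otimes v_j(\eta)\otimes w_j(\eta)=\eta^qT+O(\eta^{q+1})
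\end{equation}
with complex polynomial vectors $u_j,v_j,w_j$. The least possible $n$ is the \textit{border
rank}. It is also the least $n$ for which $T$ is a limit of tensors of rank at most $n$.
For this $n$, the least possible $q$ is the \textit{degeneration order}. The \textit{error
degree} \cite{GKO} is the least degree of a polynomial curve $T(\eta)$ with $T(0)=T$ that
has rank at most $n$ for all but finitely many $\eta$.

\begin{lemm}\label{lem:facts}
\begin{enumerate}[\rm(i)]
\item The $\F$-ASDC property is preserved by limits, by direct sums, by multiplying
individual matrices by real scalars, and by $C_i\mapsto Q^*C_iQ$ for any square $Q$ over $\F$.
\item {\rm\cite{LN}} If $C_0$ is nonsingular, the collection is $\F$-SDC if and only if the
$C_0^{-1}C_i$ commute and are diagonalizable with real eigenvalues.
\item {\rm\cite[Theorem 1 and Appendix C]{WJ}} If $C_0$ is nonsingular and $C_0^{-1}C_1$
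has real spectrum, then $C_0,C_1$ are $\F$-ASDC.
\end{enumerate}
\end{lemm}
Part (i) follows from the definition and the density of nonsingular matrices.

\medskip\noindent
\textbf{History of the approximation problem}.
Hiriart-Urruty \cite{HU} asked for usable conditions for the SDC property. Le and Nguyen
\cite{LN} showed that it holds exactly when the linear equations $C_iXC_j=C_jXC_i$ have a
positive definite solution $X$, and that a real collection which is $\C$-SDC is also
$\R$-SDC. They closed by proposing to approximate a given collection by SDC ones.

Wang and Jiang \cite{WJ} characterized the ASDC pairs and the nonsingular ASDC triples,
building on the theorem of Motzkin and Taussky \cite{MT} on commuting pairs. They also showed
that these characterizations do not extend to singular triples or to arbitrarily many matrices.
He and Kressner \cite{HK} analyzed the diagonalization of small perturbations of a fixed
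nonsingular SDC collection. When a collection is only ASDC, the diagonalizing congruences
must degenerate as the error tends to zero. The question is how fast.

For tensors this is the question of the degeneration order. Lehmkuhl and Lickteig \cite{LL}
bounded it in 1989 by $3^{(a+b+c-3)n}$ for format $a\times b\times c$ and border rank $n$.
Whether better bounds on error degrees exist is Open Question 1 in the survey \cite{DL}.
Ganesh, Koiran and Oliveira \cite{GKO} recently proved polynomial bounds in special cases. For
$n\times n$ slices, one of them nonsingular, and border rank $n$, their bounds hold if there are
three slices or if some $C_0^{-1}C_i$ is nonderogatory. They ask how far this extends to more
slices. We know of no earlier superpolynomial lower bound.

\medskip\noindent
\textbf{Contribution of the paper}.
\begin{enumerate}[$\bullet$]
\item Theorem \ref{theo:main} gives nonsingular ASDC collections of $145$ matrices of order $n$
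for which the condition number must grow like $\varepsilon^{-2^{\Omega(n)}}$ as the error
$\varepsilon$ tends to zero.
\item The same theorem gives the lower bound $2^{\Omega(n)}$ for the degeneration order and the
error degree of tensors of format $n\times n\times145$ and border rank $n$. The upper bound of
\cite{LL} for this format is $2^{O(n^2)}$.
\item Theorem \ref{theo:univ} shows that every closed semialgebraic set is an affine section of
the set of ASDC triples of some order, singular triples included. The real and the complex
section can be prescribed independently, subject only to inclusion. So the equivalence of the
two fields proved in \cite{LN} is lost in the limit.
\end{enumerate}

For the first theorem we use deformations of negative weight. They go back to Pinkham \cite{Pi},
and were used to prove that algebras or commuting matrices admit \textit{no} diagonalizable
approximation by Iarrobino and Emsalem \cite{IE}, Jelisiejew \cite{Je}, and Jelisiejew and
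\v{S}ivic \cite{JS}. Here approximations exist, but the eigenvalues can separate only in a
prescribed sequence of steps, and each step at least squares the relative scale. The second
theorem is in the spirit of Mn\"ev's universality theorem \cite{Mn}. Its proof uses Strassen's
commutator \cite{St} and normal or commuting extensions \cite{KSW,Ko} to reach a symmetric
version of pole placement by output feedback, a problem whose general form is NP-hard \cite{Fu}.

\medskip\noindent
\textbf{Construction of the paper}.
Section \ref{sec:exp} proves the lower bound, and Section \ref{sec:univ} proves the universality
theorem. The two sections are independent and have their own notation. The last section lists
what remains open.

\section{An exponential lower bound}\label{sec:exp}

\begin{theo}\label{theo:main}
Let $k\ge1$, $n=3k(8^9-2)$ and $\gamma=(2^k-1)/10$. There are rational symmetric matrices
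$C_0,\ldots,C_{144}$ of order $n$, with $C_0$ nonsingular, such that the following hold.
Put $N=(C_0^{-1}C_i)_{i=1}^{144}$.
\begin{enumerate}[\rm(i)]
\item The collection is $\R$-ASDC.
\item Let $X$ be a commuting tuple over $\C[[\eta]]$ with $X(0)=N$ that is simultaneously
diagonalizable over the Puiseux series. Then $X$ has distinct joint eigenvalues $\lambda,\mu$ with
$\ord(\lambda-\mu)\ge\gamma\ord(X-N)$.
\item There are $c,\varepsilon_0>0$, depending on $k$, with this property. If $\tilde C_i$ are
Hermitian, $\|\tilde C_i-C_i\|\le\varepsilon\le\varepsilon_0$, and all $P^*\tilde C_iP$ are diagonal
for a nonsingular $P\in\C^{n\times n}$, then $\cond(P)\ge c\,\varepsilon^{1-\gamma}$.
\item The tensor with slices $C_0,\ldots,C_{144}$ has border rank $n$, degeneration order at least
$\gamma/2$, and error degree at least $\gamma/n^3$.
\end{enumerate}
\end{theo}

The tuple $N=N^{(k)}$ is glued from $k$ stages. We will show that in any approximation the last
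stage splits first, at some scale $\eta^r$. After magnification by $\eta^{-r}$, one cluster
approximates $N^{(k-1)}$, and its eigenvalues differ by $O(\eta^{2r})$.

\subsection{Commuting tuples and weights}

We regard an $m$-tuple of operators on $V$ as an element $X$ of $\mathrm{End}(V)\otimes\C^m$.
Let $\wedge$ denote composition in the first factor and exterior product in the second. The tuple
commutes if and only if $X\wedge X=0$, and then $(V,X)$ is called a \textit{module}. Joint
eigenvalues are vectors in $\C^m$. A \textit{translation} is a tuple $I\otimes\theta$, written
simply $\theta$. Real spaces are complexified when necessary.

For modules $(V,X)$ and $(V',X')$ we use the Koszul complex
\[
\cC^p(V,V')=\mathrm{Hom}(V,V')\otimes\Lambda^p\C^m,\qquad
\partial\varphi=X'\wedge\varphi-(-1)^p\varphi\wedge X,
\]
with cohomology $H^p(V,V')$. If $\C^m$ is a direct sum whose summands act on separate tensor
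factors of $V$ and $V'$, the complex is a tensor product and the K\"unneth formula applies.
Conjugating a tuple $X+O(\eta)$ by $I+\eta^a\varphi$ changes it by $-\eta^a\partial\varphi$ modulo
$\eta^{a+1}$.

A module is \textit{graded} if $V$ is graded and every $X_i$ has degree one. A $p$-cochain of
degree $i$ has \textit{weight} $i-p$. Weights add under $\wedge$, and for graded modules $\partial$
preserves them. Let $\delta_t$ multiply vectors of degree $i$ by $t^{-i}$. The operation
$Y\mapsto t\,\delta_tY\delta_t^{-1}$ on tuples is called \textit{scaling by $t$}. It multiplies the
part of weight $w$ by $t^{-w}$ and the eigenvalues by $t$.

\begin{rema}\label{rem:filt}
Suppose that $H^p(V,V')$ has no weights $\le w$ for two graded modules. Add terms of negative weight
to both tuples, keeping them commuting. Then every $p$-cocycle of the new complex with weights $\le w$
is the coboundary of a cochain with weights $\le w$. Indeed, its part of highest weight is a cocycle,
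hence a coboundary, of the graded complex. Subtract the corresponding new coboundary and repeat.
\end{rema}

\subsection{A module built on the cube}

Let $R$ be the space of functions of $(x,y,z)\in\{\pm1\}^3$, graded by
$R_0=\spn(1,x,y,z)$ and $R_1=xyz\,R_0$. Let $s_a$ be the product of the coordinates of the vertex $a$.
Both $R_0$ and $R_1$ are isotropic for the nondegenerate symmetric form
$\langle f,g\rangle=\sum_as_af(a)g(a)$. Write the indicator function of $a$ as $e_a=u_a+v_a$, where
\[
u_a=\tfrac18\bigl(1+a\cdot(x,y,z)\bigr)\in R_0,\qquad v_a=s_a\,xyz\,u_a\in R_1 .
\]
Decompose the self-adjoint projection $f\mapsto f(a)e_a$ as $A_a+B_a+D_a$, with degrees $1,0,-1$.
Thus $A_a=v_a\phi_a$, where $\phi_a$ is evaluation at $a$ on $R_0$. By scaling, the self-adjoint operators
$E_a(t)=A_a+tB_a+t^2D_a$ commute, and the vectors $e_a(t)=v_a+tu_a$ satisfy
\begin{equation}\label{eq:eig}
E_b(t)e_a(t)=t\,\delta_{ab}\,e_a(t),\qquad \langle e_a(t),e_b(t)\rangle=t\,s_a\delta_{ab}.
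\end{equation}

\begin{lemm}\label{lem:cube}
Consider the graded module $(R,(A_a))$, with $m=8$.
\begin{enumerate}[\rm(i)]
\item The common kernel of the $A_a$ and the sum of their ranges both equal $R_1$.
\item The part of $H^0(R,R)$ of weight $\le0$ consists of the scalars.
\item The part of $H^1(R,R)$ of negative weight is spanned by the translations and $B=(B_a)$.
\end{enumerate}
\end{lemm}
\begin{proof}
In suitable bases, both the $v_a$ and the $\phi_a$ are the vectors $\pm(1,a)$. This gives (i).
Any two of these vectors are independent. The four vectors of a face of the cube satisfy a unique
relation, all of whose coefficients are nonzero, and their span contains none of the other four.
We deduce:
\begin{itemize}
\item[$(*)$] If $T$ is linear and $Tv_a\in\spn(v_a,v_b)$ for all $a\ne b$, then $T-\theta I$ has range in
$\C v_b$ for some scalar $\theta$. The same holds for the $\phi_a$.
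\end{itemize}
Indeed, write $Tv_a\equiv c_av_a$ modulo $v_b$. The face relations make $c_a$ constant on each of the
three faces avoiding $b$. These faces overlap and cover all $a\neq b$.

(ii) An endomorphism of degree $-1$ kills every $v_a$, so it is zero. One of degree $0$ multiplies
$v_a$ and $\phi_a$ by a common scalar $c_a$, which is constant by the face relations.

(iii) A cocycle $(T_a)$ of weight $-2$ satisfies $(T_av_b)\phi_b=(T_bv_a)\phi_a$. Hence $T_av_b=0$ for
$b\ne a$, and $T_a=0$. A cocycle of weight $-1$ consists of operators $S_a$ on $R_0$ and $T_a$ on $R_1$ with
\[
v_a(\phi_aS_b)-v_b(\phi_bS_a)+(T_av_b)\phi_b-(T_bv_a)\phi_a=0\qquad(a\ne b).
\]
So $T_bv_a\in\spn(v_a,v_b)$ and $\phi_aS_b\in\spn(\phi_a,\phi_b)$. By $(*)$ we have
$S_b=\theta_bI+f_b\phi_b$ and $T_b=\theta'_bI+v_b\psi_b$, with $f_b\in R_0$ and $\psi_b\in R_1^*$.
Substituting back gives $\theta=\theta'$ and
\[
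f_b(a)+\psi_a(v_b)=\delta_{ab}\,c(a)
\]
for some function $c$ on the cube. The relations $\sum_bg(b)v_b=0$ are exactly those with $g\in R_0$.
For such $g$ we obtain $cg=\sum_bg(b)f_b\in R_0$. Multiplication by $c$ therefore preserves $R_0$,
so $c$ is constant.

The cocycle $B$ has $c=1$. Subtracting a translation and a multiple of $B$, we may assume
$\theta=0$ and $c=0$. Then the $f_b$ satisfy all relations of the $v_b$, so $f_b=Uv_b$ for a linear
map $U$, and $\psi_a=-\phi_aU$. Thus $S_b=UA_b$ and $T_b=-A_bU$, which is a coboundary.
\end{proof}

\subsection{Construction of the matrices}

\textit{Blocks}. Let $G=R^{\otimes9}$, with degrees $0,\ldots,9$ and the product form. This form
pairs degree $i$ with degree $9-i$. Letting $A_a$ act in the $l$th factor gives a graded tuple in
$\mathrm{End}(G)\otimes\R^{72}$. Denote the basis of $\R^{72}$ by $\omega_{a,l}$.

Let $a_1=(1,1,1)$, and let $a_2,a_3,a_4$ be its neighbors. For $\mathbf t=(t_1,\ldots,t_9)$ put
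\[
x_i(\mathbf t)=\bigotimes_{l=1}^9e_{a_i}(t_l),\qquad
\lambda_i(\mathbf t)=\sum_{l=1}^9t_l\,\omega_{a_i,l}\qquad(i=1,\ldots,4).
\]
By \eqref{eq:eig}, $x_i(\mathbf t)$ has joint eigenvalue $\lambda_i(\mathbf t)$ for the tuple given by
$E_a(t_l)$ in the $l$th factor. These vectors are orthogonal, and
$\langle x_i,x_i\rangle=s_{a_i}t_1\cdots t_9$. In particular $x_1$ and $x_2$ have opposite squares.

Define a unipotent map of $\R^{72}$ by
$\pi u=u+\sum_l(u_{a_2,l}-u_{a_2,l+1})\,\omega_{a_3,l}$, with $l$ taken modulo $9$.
For $\alpha=1,\ldots,3k$ let $\pi_\alpha$ be $I$, $-2I$ or $\pi$ according as $\alpha\equiv1,2,0\pmod3$, and set
\[
\iota_\alpha:\R^{72}\to\R^{144},\qquad \iota_\alpha u=(\pi_\alpha u,\ \alpha\,\pi_\alpha u).
\]
The ranges of these injections are pairwise complementary. The \textit{block} $G_\alpha$ is a copy of
$G$ whose tuple is transported by $\iota_\alpha$. Let $(W,A)$ be the orthogonal direct sum of the blocks.
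The blocks $3j-2,3j-1,3j$ form \textit{stage} $j$. For parameters $\mathbf t_\alpha$ in one stage,
\begin{equation}\label{eq:tri}
\sum_{\alpha=3j-2}^{3j}\iota_\alpha\bigl(\lambda_2(\mathbf t_\alpha)-\lambda_1(\mathbf t_\alpha)\bigr)=0
\iff\text{all $27$ parameters are equal.}
\end{equation}
To see this, call the three differences $u,u',u''$. The equation says $u=u'=\pi u''$, and the
coordinates $\omega_{a_3,l}$ force the nine parameters of $u''$ to agree.

\medskip\noindent
\textit{Gluing}. Let $x_{\alpha,i}$ be the vector $x_i(0)$ in $G_\alpha$. It has degree $9$. Put $h_0=0$ and
$h_j=x_{3j,3}+x_{3j,4}$. Let $K$ be the span of the $3k$ vectors
\begin{equation}\label{eq:glue}
x_{3j-2,2}+x_{3j-1,1},\qquad x_{3j-1,2}+x_{3j,1},\qquad x_{3j,2}+x_{3j-2,1}+h_{j-1}
\end{equation}
for $1\le j\le k$, and put $K^+=K+\spn(h_k)$. The space $K$ is isotropic and is killed by $A$. Set
\[
L=K^\perp,\qquad M=L/K .
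\]
Then $M$ is a graded module of dimension $n$ with a nondegenerate symmetric form and a nonzero self-adjoint
tuple $N$. In a rational basis, let $C_0$ be the Gram matrix and let $C_i=C_0N_i$. A superscript $(k)$
indicates the number of stages when needed, and $M^{(0)}=0$.

\medskip\noindent
\textit{Splitting the last stage}. Define a block diagonal self-adjoint tuple $E(t)$ on $W$ as follows.
Leave the first $k-1$ stages unchanged. In stage $k$, set all parameters equal to $t$. Translate its three
blocks so that the two eigenvectors $x_i(\mathbf t)$ in each sum of \eqref{eq:glue} with $j=k$ have the same
eigenvalue, this being $0$ for the third sum. This is possible by \eqref{eq:tri}.

Using these eigenvectors in \eqref{eq:glue} gives an invariant isotropic space $K(t)$. Put $L(t)=K(t)^\perp$.
Then $E(t)$ is $E(1)$ scaled by $t$, and $K(t)=\delta_tK(1)$ for $t\ne0$.

The parts of highest degree of the vectors of $K(1)$ span $K$. Those of $L(1)$ lie in $L$, and they span it
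by dimension. Hence there is a real operator $g$, equal to $I$ plus terms of negative degree, with
$gK=K(1)$ and $gL=L(1)$. The operator $g(t)=\delta_tg\delta_t^{-1}$ is polynomial in $t$, and $g(0)=I$. The tuple
$g(t)^{-1}E(t)g(t)$ preserves $K$ and $L$. It induces on $M$ a commuting tuple
\[
N(t)=N+tN_{-1}+t^2N_{-2}+\cdots,\qquad N_{-i}\text{ of weight }-i .
\]
This tuple is self-adjoint for the form $\langle g(t)\,\cdot\,,g(t)\,\cdot\,\rangle$.

\begin{lemm}\label{lem:model}
With its form, $N(1)$ is the orthogonal direct sum of $N^{(k-1)}$ and a real diagonalizable tuple.
The joint eigenvalues of the latter are nonzero and are not all equal.
\end{lemm}
\begin{proof}
The generalized eigenspaces of $E(1)$ are orthogonal, so $L(1)/K(1)$ decomposes accordingly. Nonzero
eigenvalues occur only in stage $k$. Each block of that stage has $8^9$ distinct real eigenvalues, and passing to
$L(1)/K(1)$ removes only four dimensions with nonzero eigenvalue. This gives the second summand.

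The eigenvalue $0$ does not occur in $G_{3k-1}$, because the eigenvalues of that block lie in
$\ran\iota_{3k-1}$ shifted by a nonzero vector of $\ran\iota_{3k-2}$. So the generalized eigenspace at $0$ is
\begin{equation}\label{eq:zero}
W^{(k-1)}\oplus\R e\oplus\R e',
\end{equation}
where $e\in G_{3k-2}$ and $e'\in G_{3k}$ have squares $1$ and $-1$. It meets $K(1)$ in $K^{(k-1)}+\R\kappa$, with
$\kappa=e+e'+h_{k-1}$. The map $y\mapsto y-\frac12\langle y,h_{k-1}\rangle(e-e')$ induces an isometry from
$W^{(k-1)}$ onto $\kappa^\perp/\R\kappa$, the complement being taken in \eqref{eq:zero}. It fixes $K^{(k-1)}$,
and it commutes with the tuples because $Ah_{k-1}=0$. Hence the summand at $0$ is $M^{(k-1)}$.
\end{proof}

\subsection{Undoing the gluing in a deformation}

Let $B_{\alpha,l}$ be the tuple $B$ acting in the $l$th factor of $G_\alpha$, transported by $\iota_\alpha$.
We call a tuple on $W$ \textit{standard} if it has the form
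\[
Z=\bigoplus_\alpha\Bigl(p_\alpha+\sum_lt_{\alpha,l}B_{\alpha,l}\Bigr),\qquad p_\alpha\in\C^{144},\quad t_{\alpha,l}\in\C .
\]

\begin{lemm}\label{lem:coh}
\begin{enumerate}[\rm(i)]
\item A block diagonal $1$-cocycle on $W$ with negative weights differs from a standard tuple by the
coboundary of a block diagonal operator with negative weights.
\item All weights of $H^2(L,K)$, of $H^2(W/L,W)$, and of $H^1(G_\alpha,G_\beta)$ for $\alpha\ne\beta$, are at least $5$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) Apply the K\"unneth formula to the nine factors of $G_\alpha$ and a complement of $\ran\iota_\alpha$.
By Lemma \ref{lem:cube}, a factor has weights $\ge0$ in $H^0$ and $\ge-1$ in $H^1$. A negative total weight
therefore requires all the $H^0$ factors to be scalars.

(ii) Let $\mathbf 1_i$ be the one-dimensional module with zero action, placed in degree $i$. The spaces
$H^p(\mathbf 1_0,R)$ and $H^p(R,\mathbf 1_1)$ have weights $\ge1-2p$. For $p=0$ this is Lemma \ref{lem:cube}(i).
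For $p\ge1$ every cochain has weight $\ge-p$. Directions acting by zero contribute weight $-p$ to $H^p$.
By K\"unneth,
\[
H^p(\mathbf 1_0,G_\alpha),\qquad H^p(G_\alpha,\mathbf 1_9),\qquad H^p(G_\alpha,G_\beta)
\]
have weights $\ge9-2p$. For the last space we use $\C^{144}=\ran\iota_\alpha\oplus\ran\iota_\beta$, which makes the complex
$\cC(G,\mathbf 1_0)\otimes\cC(\mathbf 1_0,G)$.

Now $K$ is a sum of copies of $\mathbf 1_9$, and $W/L$ is a sum of copies of $\mathbf 1_0$. It remains to use the exact sequence
$H^2(W,K)\to H^2(L,K)\to H^3(W/L,K)$, whose last term has weight $6$.
\end{proof}

Fix $\cA=\C[\eta]/(\eta^q)$ and a real number $\sigma$ such that $\sigma a<5$ for $1\le a<q$. An operator or tuple
$\sum_a\eta^a\xi_a$ is called \textit{tame} if each $\xi_a$ has weights $\le\sigma a$. Products of tame objects are tame.

\begin{lemm}\label{lem:lift}
Let $t\in\{0,1\}$, and let $Y$ be a tame commuting tuple on $M\otimes\cA$ with $Y\equiv N(t)$ modulo $\eta$.
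Then $W\otimes\cA$ carries a tame, block diagonal, commuting tuple $\tilde Y\equiv E(t)$ and a tame operator
$\tilde g\equiv I$ such that
\[
\tilde K=\tilde g\,(K(t)\otimes\cA),\qquad \tilde L=\tilde g\,(L(t)\otimes\cA)
\]
are invariant under $\tilde Y$, and $\tilde g\,g(t)$ identifies $Y$ with the tuple induced on $\tilde L/\tilde K$.
\end{lemm}
\begin{proof}
In the first two steps the tuple modulo $\eta$ is $g(t)^{-1}E(t)g(t)$, which preserves $K$ and $L$.

\textit{From $M$ to $L$}. Using a graded complement, choose a tame tuple $Y'$ on $L\otimes\cA$ that has this
reduction, preserves $K\otimes\cA$ and induces $Y$. Suppose $Y'\wedge Y'\equiv\eta^a\Omega$ modulo $\eta^{a+1}$.
Then $\Omega\in\cC^2(L,K)$, and its weights are $\le\sigma a<5$. Associativity of $Y'\wedge Y'\wedge Y'$ gives
$\partial\Omega=0$. By Lemma \ref{lem:coh} and Remark \ref{rem:filt}, $\Omega=\partial\varphi$ for some
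$\varphi\in\cC^1(L,K)$ with weights $\le\sigma a$. Replace $Y'$ by $Y'-\eta^a\varphi$. Doing this for $a=1,\ldots,q-1$ makes
$Y'$ commute.

\textit{From $L$ to $W$}. Extend $Y'$ to a tame tuple on $W\otimes\cA$ with the required reduction. Now $\Omega$ vanishes
on $L$, so it lies in $\cC^2(W/L,W)$. The same argument makes the extension commute without changing it on $L$.

\textit{Separating the blocks}. Conjugate by $g(t)$, so that the reduction becomes $E(t)$. Suppose the tuple is block
diagonal modulo $\eta^a$. The off-diagonal part of its coefficient of $\eta^a$ is then a $1$-cocycle with weights
$\le\sigma a$. It equals $\partial\varphi$ for some $\varphi$ with weights $\le\sigma a$, and conjugation by $I+\eta^a\varphi$
removes it. Let $\tilde g$ be the product of these conjugating operators.
\end{proof}

Let $W_{<9}$ denote the sum of the parts of $W$ of degree less than $9$.

\begin{lemm}\label{lem:first}
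Let $Z$ be standard. Let $K'$ be $K$ or $K^+$, and let $c:K'\to W_{<9}$ be linear, with
\begin{equation}\label{eq:first}
Z\kappa+Ac(\kappa)\in K'\otimes\C^{144}\qquad\text{for all }\kappa\in K'.
\end{equation}
Then $c$ is determined by $Z$. If $K'=K$, then $Z=\theta+tE'(0)$ for a translation $\theta$ and a scalar $t$.
If $K'=K^+$, then $Z$ is a translation and $c=0$.
\end{lemm}
\begin{proof}
Let $\Sigma$ be the span of all the $x_{\alpha,i}$. We first show that $y\in W_{<9}$ and $Ay\in\Sigma\otimes\C^{144}$
imply $y=0$. We may work in one block. The parts of $y$ of degree below $8$ are killed by $A$, so they vanish by
Lemma \ref{lem:cube}(i). Thus $y=\sum_ly_l$, where $y_l$ has $R_0$ in the $l$th factor and $R_1$ in the others.

The operator $A_a$ in the $l$th factor sends $y$ to the tensor product of $y_l(a)$ with $v_a$ placed in that factor.
A nonzero tensor of this form lies in $\spn\{v_{a_i}^{\otimes9}\}$ only if $a$ is one of the $a_i$. So the affine function
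$y_l$ vanishes at the other four vertices. These are affinely independent, and hence $y_l=0$.

Define linear maps on $\Sigma$ by
\[
\dot x_{\alpha,i}=\frac{d}{ds}x_i(s\mathbf t_\alpha)\Big|_{s=0},\qquad
\Lambda x_{\alpha,i}=x_{\alpha,i}\otimes\bigl(p_\alpha+\iota_\alpha\lambda_i(\mathbf t_\alpha)\bigr).
\]
Differentiating the eigenvalue equation gives $Zx+A\dot x=\Lambda x$ for $x\in\Sigma$. By \eqref{eq:first} and the
claim just proved, $c(\kappa)=\dot\kappa$. Consequently $\Lambda$ preserves $K'$.

The vectors \eqref{eq:glue} and $h_k$ have disjoint supports in the basis $x_{\alpha,i}$. So the diagonal map $\Lambda$
is constant on the support of each generator of $K'$. By \eqref{eq:tri}, the $27$ parameters in each stage are equal.
If $h_j$ occurs in a generator, then $\lambda_3(\mathbf t_{3j})=\lambda_4(\mathbf t_{3j})$, so the parameters of stage $j$
vanish. This applies to all $j<k$, and also to $j=k$ when $K'=K^+$. Finally, the generators link all the blocks, so the
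parameters determine the $p_\alpha$ up to a common translation.
\end{proof}

\begin{coro}\label{cor:H1}
Every $1$-cocycle on $M$ with negative weights is cohomologous to $\theta+tN_{-1}$ for a translation $\theta$ and a
scalar $t$. In particular, $H^1(M,M)$ has no weights below $-1$.
\end{coro}
\begin{proof}
Let $\xi$ be the cocycle. Apply Lemma \ref{lem:lift} to $N+\eta\xi$, with $q=2$ and $\sigma=-1$. By Lemma
\ref{lem:coh}(i) we may assume $\tilde Y=A+\eta Z$ with $Z$ standard. The module $\tilde K$ is spanned by vectors
$\kappa+\eta c(\kappa)$ with $c(\kappa)\in W_{<9}$, and its invariance is \eqref{eq:first}. Thus
$\tilde Y=\eta\theta+E(\eta t)$, and $\tilde K=K(\eta t)$ by the uniqueness of $c$.

Since $\tilde Y$ is self-adjoint, the same argument applies to $\tilde L^\perp$ and gives $\tilde L=L(\eta t)$. Hence
$N+\eta\xi$ is conjugate to $\eta\theta+N(\eta t)$ by an operator congruent to $I$ modulo $\eta$.
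\end{proof}

\subsection{Each stage squares the scale}

For a matrix $Y$ of order $\nu$, put $\Var(Y)=\tr(Y^2)-(\tr Y)^2/\nu$. This is unchanged when a scalar is added to $Y$.
For $X$ as in Theorem \ref{theo:main}(ii), let $r(X)$ be the least order of a difference of two joint eigenvalues.
Substituting a power of $\eta$ for $\eta$ multiplies all orders by the same number, and we do this freely.

\begin{lemm}\label{lem:zoom}
Let $X$ be as in Theorem \ref{theo:main}(ii), and let $r=r(X)$.
\begin{enumerate}[\rm(i)]
\item We have $\ord(X-N)/10\le r<\infty$ and $\min_i\ord\Var(X_i)=2r$.
\item Let $k\ge2$. After a translation, division by a constant multiple of $\eta^r$, and a similarity, $X$ has a direct
summand $X'$ over $\C[[\eta]]$ with $X'(0)=N^{(k-1)}$ and $r(X')\ge2r$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) Choose a graded complement $\mathcal S$ in $\cC^1(M,M)$ to the span of the coboundaries and translations.
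Conjugating and translating order by order, we arrange that all coefficients of $X-N$ lie in $\mathcal S$. This does not
decrease $\ord(X-N)$. Write $X-N=\sum_{w\ge-10}\xi_w$ by weight.

Some $\xi_w$ with $w<0$ is nonzero. Otherwise every $X_i$ would be nilpotent and diagonalizable, hence zero, whereas $N\ne0$.
Put
\[
\rho=\min_{w<0}\frac{\ord\xi_w}{|w|}\ge\frac{\ord(X-N)}{10}.
\]
We may assume that $\rho$ is an integer. Scaling by $\eta^{-\rho}$ gives a tuple
\[
\hat X=N+\sum_w\eta^{\rho w}\xi_w
\]
over $\C[[\eta]]$. Its coefficient of $\eta^a$ has weights $\le a/\rho$, and $\hat X(0)-N$ is a nonzero element of
$\mathcal S$ with negative weights.

The part of highest weight of $\hat X(0)-N$ is a cocycle. By Corollary \ref{cor:H1} and the choice of $\mathcal S$, it has
weight $-1$ and is cohomologous to $\theta+tN_{-1}$ with $t\ne0$. After a conjugation, $\hat X(0)$ and $\theta+N(t)$ therefore
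agree in weights $\ge-1$. If they first differ in weight $w\le-2$, the difference in that weight is a cocycle. It is a
coboundary by Corollary \ref{cor:H1}, so a further conjugation removes it. Thus $\hat X(0)$ is conjugate to $\theta+N(t)$ by
a constant operator with weights $\le0$.

Apply this conjugation to $\hat X$, subtract $\theta$, and scale by $t^{-1}$. Now $\hat X(0)=N(1)$, and the coefficient of
$\eta^a$ still has weights $\le a/\rho$. By Lemma \ref{lem:model}, the joint eigenvalues of $N(1)$ are real and not all equal.
Hence $r=\rho$, and $\Var(N(1)_i)\ne0$ for some $i$. This proves (i).

(ii) By Hensel's lemma, a commuting tuple over $\C[[\eta]]$ or $\cA$ is a direct sum indexed by the joint eigenvalues of its
reduction. The projections are polynomials in the tuple, so they respect submodules and quotients. A superscript $0$ will
denote the summand at the eigenvalue $0$. Let $X'=\hat X^0$. By Lemma \ref{lem:model}, $X'(0)=N^{(k-1)}$ in a suitable basis.
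By part (i) applied to $X'$, it suffices to prove
\begin{equation}\label{eq:var}
\Var(X'_i)\equiv0\pmod{\eta^{4r}}\qquad\text{for every }i.
\end{equation}

Apply Lemma \ref{lem:lift} to $\hat X$, with $t=1$, $q=4r$ and $\sigma=1/r$. Write $\tilde W=W\otimes\cA$ and
$W'=W^{(k-1)}\otimes\cA$. Since $\tilde Y$ is block diagonal, \eqref{eq:zero} shows that $\tilde W^0$ is the direct sum of $W'$
and two invariant free modules of rank one. Projection onto $W'$ is injective on $\tilde K^0$ modulo $\eta$. It therefore
maps $\tilde K^0$ isomorphically onto an invariant free direct summand $\tilde K^+$ of $W'$, whose reduction is the space $K^+$
for $k-1$ stages.

\medskip\noindent
\textit{Claim}. \textit{After a block diagonal conjugation, there is $\theta\in\cA^{144}$ such that $\tilde Y-\theta$ has
weights $\ge0$ on $W'$, and $\tilde K^+$ lies in degree $9$.}

This holds modulo $\eta$. Assume it holds modulo $\eta^a$, and compute modulo $\eta^{a+1}$. On $W'$ write
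$\tilde Y-\theta=Y_++\eta^aZ$, where $Y_+\equiv A$ modulo $\eta$ has weights $\ge0$, and $Z$ has negative weights. The
negative part of the commutation relation says that $\partial Z=0$. By Lemma \ref{lem:coh}(i), a block diagonal conjugation
congruent to $I$ modulo $\eta^a$ makes $Z$ standard.

The module $\tilde K^+$ has a basis $\tilde\kappa+\eta^ac(\kappa)$. Here $\kappa$ runs over a basis of $K^+$, the lift
$\tilde\kappa$ has degree $9$, and $c(\kappa)$ has degrees below $9$. Since $Y_+$ raises degrees, $\tilde Y-\theta$ sends this
basis vector to $\eta^a(Z\kappa+Ac(\kappa))$. Invariance gives \eqref{eq:first} for $K^+$. By Lemma \ref{lem:first}, $c=0$ and
$Z$ is a translation, which we absorb into $\theta$. This proves the claim.

\medskip
It follows that $\tilde Y$ acts as $\theta$ on $\tilde K^+$, and hence on $\tilde K^0$. It also acts as $\theta$ on the two
modules of rank one, because $\tilde K^0$ projects onto each of them. On $W'$ the operators $\tilde Y_i-\theta_i$ raise degrees.
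So for $p=1,2$, the trace of $(\tilde Y_i-\theta_i)^p$ vanishes on $\tilde W^0$ and on $\tilde K^0$.

The adjoint of $\tilde Y$ is also block diagonal and reduces to $E(1)$. It preserves $\tilde L^\perp$, whose reduction is $K(1)$.
By the same argument it acts on $(\tilde L^\perp)^0$ as a translation. Comparing traces on $W'$ shows that this translation is
$\theta$. By duality, $\tilde Y$ acts as $\theta$ on $\tilde W^0/\tilde L^0$. By additivity, both traces vanish on
$\tilde L^0/\tilde K^0$. This module is $X'$ modulo $\eta^{4r}$, so \eqref{eq:var} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
(i) We use induction on $k$. By Lemmas \ref{lem:model} and \ref{lem:facts}, the collection defined by $N(1)$ and its form is
$\R$-ASDC. For real $t\ne0$, the collection defined by $N(t)$ and its form arises from this one by a congruence and scalar
multiplications. As $t\to0$ it converges to $C_0,\ldots,C_{144}$.

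(ii) We show by induction that two distinct joint eigenvalues have a difference of order at least $(2^k-1)r(X)$. For $k=1$ this
holds because $r(X)<\infty$. For $k\ge2$, apply the induction hypothesis to the tuple $X'$ of Lemma \ref{lem:zoom}. This gives a
nonzero difference for $X$ of order at least $r+(2^{k-1}-1)\,2r=(2^k-1)r$. Now use $r\ge\ord(X-N)/10$.

(iii) Let $\gap(X_1)$ be the least distance between two eigenvalues of $X_1$, listed with multiplicity. We claim that for some $c_1$,
\begin{equation}\label{eq:gap}
\gap(X_1)\le c_1\|X-N\|^\gamma
\end{equation}
for all complex commuting tuples $X$ near $N$. Otherwise $(N,0)$ lies in the closure of the semialgebraic set of pairs $(X,u)$ with
$X$ commuting, $u>0$ and $u\gap(X_1)>\|X-N\|^\gamma$. The curve selection lemma \cite{BCR} gives an analytic curve
$(X(\eta),u(\eta))$ that starts at $(N,0)$ and lies in this set for small $\eta>0$. Since $X_1(\eta)$ has simple spectrum, (ii)
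applies. It yields $\gap(X_1)=O(\|X-N\|^\gamma)$ along the curve, which contradicts $u\to0$.

Now let $\tilde C_i$ and $P$ be given, with $\varepsilon$ small. Then $\tilde C_0^{-1}\tilde C_i=PD_iP^{-1}$ with $D_i$ real diagonal,
and this tuple is within $O(\varepsilon)$ of $N$. Add $j\varepsilon/(n\cond(P))$ to the $j$th smallest entry of $D_1$, for each $j$.
The resulting commuting tuple is still within $O(\varepsilon)$ of $N$, and its gap is at least $\varepsilon/(n\cond(P))$. The bound
follows from \eqref{eq:gap}.

(iv) The border rank is at least $n$ because $C_0$ is nonsingular, and at most $n$ by (i). In \eqref{eq:border} we may truncate all
vectors to degree at most $q$. Let $T_i(\eta)$ be the slices of the left side divided by $\eta^q$. Since $T_0(0)$ is nonsingular, the
tuple $X_i=T_0^{-1}T_i$ satisfies the hypotheses of (ii). Its joint eigenvalues are $(w_{j,i}/w_{j,0})_i$. A nonzero difference of two
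such quotients has order at most $2q$. Hence $2q\ge\gamma$.

Finally, let $T(\eta)$ be a curve of degree $e$ as in the definition of the error degree. The matrices $X_i=T_0^{-1}T_i$ commute and are
diagonalizable for almost all $\eta$. So the squarefree part of the characteristic polynomial of $X_i$ annihilates $X_i$ identically, and
(ii) applies. For some $i$, the polynomial matrix $\det(T_0)X_i$, of degree at most $ne$, thus has two distinct eigenvalues whose
difference has order at least $\gamma$. Take the product of the differences over all ordered pairs of its distinct eigenvalues. This
is a nonzero polynomial in $\eta$ of degree at most $n^3e$, and every factor has order $\ge0$. Hence $n^3e\ge\gamma$.
\end{proof}

\begin{rema}
If $X\succ0$ solves the equations $\tilde C_iX\tilde C_j=\tilde C_jX\tilde C_i$ of \cite{LN}, then $X^{1/2}U$ diagonalizes the $\tilde C_i$
for some unitary $U$. In the setting of (iii), every such solution therefore has $\cond(X)\ge c^2\varepsilon^{2-2\gamma}$.
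\end{rema}

\section{Universality for triples over the two fields}\label{sec:univ}

\begin{theo}\label{theo:univ}
Let $S\subseteq S'\subseteq\R^q$ be closed semialgebraic sets. For some $n$ there is an affine map from $\R^q$ to singular triples of real
symmetric matrices of order $n$ such that the triple at $s$ is $\R$-ASDC exactly when $s\in S$, and $\C$-ASDC exactly when $s\in S'$.
\end{theo}

The hypotheses are necessary: both ASDC sets are closed and semialgebraic, and $\R$-ASDC implies $\C$-ASDC.

\subsection{An equivalent condition via real spectra}

Let $J$ and $Z$ be real matrices of order $n$, with $J$ nonsingular and with $J$ and $JZ$ symmetric. Let $b$ be a real $n\times d$ matrix. Put
\[
\langle x,y\rangle=x^*Jy,\qquad V=\ker b^*J,\qquad G(z)=b^*J(z-Z)^{-1}b .
\]
For $j=0,1,2$, let $C_j$ be the restriction of the form $JZ^j$ to $V$, extended by zero to $V\oplus\F^d$.

\begin{lemm}\label{lem:ext}
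Assume that $[b,Zb,\ldots,Z^4b]$ has rank $5d$. Assume also that there are nonreal $\zeta,\sigma$ outside the spectrum of $Z$ such that
$\im G(\zeta)$ is definite and $G(\sigma)=0$. Then $C_0,C_1,C_2$ are $\F$-ASDC if and only if $Z_K=Z+bKb^*J$ has real spectrum for some Hermitian
$K\in\F^{d\times d}$.
\end{lemm}
\begin{proof}
Suppose $K$ exists. By Lemma \ref{lem:facts}(iii), $(J,JZ_K)$ is a limit of SDC pairs $(J',S')$ with $J'$ nonsingular. The triples
$(J',S',S'J'^{-1}S')$ are SDC as well, so $(J,JZ_K,JZ_K^2)$ is ASDC. Since $Z_K=Z$ on $V$, Lemma \ref{lem:facts}(i) with a projection onto $V$
gives the conclusion.

For the converse, let $\dagger$ denote adjoints, and consider the $J$-unitary operator $U=(Z-\bar\zeta)(Z-\zeta)^{-1}$. The orthogonal
complement $E$ of $V'=(Z-\zeta)V$ has the basis $(Z-\bar\zeta)^{-1}b$. Its Gram matrix $\Gamma=-\im G(\zeta)/\im\zeta$ is definite. On
$\C^n=V'\oplus E$ write
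\[
U=\begin{bmatrix}T&B\\F^\dagger&D\end{bmatrix}.
\]
Any block operator of this form that commutes with its adjoint satisfies
\begin{equation}\label{eq:normal}
T^\dagger T-TT^\dagger=BB^\dagger-FF^\dagger,\qquad TF-T^\dagger B=FD-BD^\dagger .
\end{equation}
Unitarity gives in addition $TF=-BD^\dagger$ and $T^\dagger B=-FD$. The rank assumption says that the spaces $U^jE$, $|j|\le2$, are independent.
Taking components in $V'$ shows that $[B,F,TB,T^\dagger F]$ is injective.

Let $C^\nu$ be $\F$-SDC triples converging to $C$, and put
\[
P_\nu=C^\nu_2-2\re\zeta\,C^\nu_1+|\zeta|^2C^\nu_0,\qquad Q_\nu=C_2^\nu-2\bar\zeta C_1^\nu+\bar\zeta^2C_0^\nu .
\]
Identify $V$ with $V'$ by $Z-\zeta$. The restrictions of $P_\nu$ and $Q_\nu$ then converge to those of $J$ and $JU$. Perturbing the diagonal
forms, we may assume that $P_\nu$ is nonsingular. By a congruence over $\F$ that fixes $V$, we may assume $P_\nu=\diag(P'_\nu,\Gamma_\nu)$.
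The operator $U_\nu=P_\nu^{-1}Q_\nu$ commutes with its $P_\nu$-adjoint. Both $U_\nu+U_\nu^\dagger$ and $i(U_\nu-U_\nu^\dagger)$ have real spectrum.
The blocks $T_\nu,B_\nu,F_\nu,D_\nu$ of $U_\nu$ satisfy \eqref{eq:normal}, and $T_\nu\to T$.

\medskip\noindent
\textit{Claim 1}. \textit{In suitable bases of $\F^d$, a subsequence of $C^\nu$ converges, and the limit of $U_\nu$ is isometrically equivalent to
a $J$-unitary operator $U'$ that equals $U$ on $V'$.}

By \eqref{eq:normal}, the matrices
\[
\Delta_\nu=(T_\nu^\dagger T_\nu-T_\nu T_\nu^\dagger)(P'_\nu)^{-1}
=[B_\nu,F_\nu]\diag(\Gamma_\nu^{-1},-\Gamma_\nu^{-1})[B_\nu,F_\nu]^*
\]
have rank at most $2d$. They converge to the corresponding matrix for $U$, which has rank $2d$. So for large $\nu$ the matrix $[B_\nu,F_\nu]$ is
injective, its range converges to that of $[B,F]$, and the pseudoinverses $\Delta_\nu^+$ converge. Moreover,
\begin{equation}\label{eq:gram}
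\Gamma_\nu=B_\nu^*\Delta_\nu^+B_\nu=-F_\nu^*\Delta_\nu^+F_\nu .
\end{equation}
Choose the basis of $\F^d$ so that $B_\nu^*B_\nu+F_\nu^*F_\nu=I$. If $\F=\R$, then $F_\nu=\bar B_\nu$, so a real basis does this. Along a
subsequence, $B_\nu\to B\alpha+F\alpha'$ and $F_\nu\to B\beta'+F\beta$.

The second equation in \eqref{eq:normal} puts the range of $TB\beta'-T^\dagger F\alpha'$ inside that of $[B,F]$. Hence $\alpha'=\beta'=0$.
Now \eqref{eq:gram} gives $\Gamma_\nu\to\alpha^*\Gamma\alpha=\beta^*\Gamma\beta$. Since $\Gamma$ is definite, $\alpha$ and $\beta$ have the same kernel,
and this kernel is zero by our normalization. The second equation in \eqref{eq:normal} then determines $D_\nu$ and shows that it converges. So
$C^\nu$ converges to a triple $\hat C$ over $\F$.

Identify $\C^d$ isometrically with $E$ by $\beta$, and put $u=\alpha\beta^{-1}$. This operator is unitary on $E$. The limit blocks are $T$, $Bu$, $F$
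and, by \eqref{eq:normal}, $Du$. Thus $U'=U\diag(I,u)$, which proves Claim 1.

\medskip\noindent
\textit{Claim 2}. \textit{The spectrum of $U'$ lies on the unit circle and does not contain $1$.}

For an eigenvalue $z$, both $z+z^{-1}$ and $i(z-z^{-1})$ are real, so $|z|=1$. Suppose $U'w=w\ne0$. For $v\in V$, unitarity gives
$\langle w,(Z-\zeta)v\rangle=\langle w,(Z-\bar\zeta)v\rangle$. Hence $w\perp V$, that is, $w\in\ran b$. Since $G(\sigma)=0$, the vector
$v=(Z-\sigma)^{-1}w$ lies in $V$. The identity $U'(Z-\zeta)v=(Z-\bar\zeta)v$ now reads $(\sigma-\zeta)U'v=(\sigma-\bar\zeta)v$. This is impossible,
because $|\sigma-\zeta|\ne|\sigma-\bar\zeta|$.

\medskip
The inverse Cayley transform $Z'=\zeta+(\zeta-\bar\zeta)(U'-I)^{-1}$ is therefore $J$-self-adjoint, has real spectrum, and equals $Z$ on $V$. So
$Z'=Z_K$ for a Hermitian $K$.

It remains to see that $K$ is real when $\F=\R$. Let $\Psi$ be our identification of $V\oplus\C^d$ with $\C^n$, followed by $(Z'-\zeta)^{-1}$.
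Then $\Psi$ is the identity on $V$, and $\hat C_j=\Psi^*JZ'^j\Psi$. The real form $\hat C_2\hat C_0^{-1}\hat C_1=\Psi^*JZ'^3\Psi$ restricts on $V$ to
$JZ^3+(b^*JZ)^*K(b^*JZ)$. The real map $b^*JZ$ sends $V$ onto $\R^d$, because $[b,Zb]$ has rank $2d$. Hence $K$ is real.
\end{proof}

\subsection{Encoding quadratic equations}

\begin{lemm}\label{lem:enc}
Let $G_1,\ldots,G_p$ be real symmetric matrices of order $d$. Suppose $G_1=I-\rho vv^*$, where $v$ is the first unit vector and $\rho\in\R$.
There is a singular real symmetric triple of order $2(d+1)(8p+1)$, depending affinely on the $G_j$, that is $\F$-ASDC if and only if
\begin{equation}\label{eq:quad}
v^*x=1,\qquad x^*G_jx=0\quad(j=1,\ldots,p)
\end{equation}
has a solution $x\in\F^d$.
\end{lemm}
\begin{proof}
Put $k_j=4(p+j)$ and $\ell=8p+1$. Define polynomials in $\tau$ by
\[
a=(1+\tau)\tau^2,\qquad H=(1+\tau)\sum_j\tau^{k_j}G_j,\qquad \diag(a,H)=\sum_{l=1}^\ell\Delta_l\tau^l .
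\]
On $(\R^{d+1})^\ell$, let $\Delta=\diag(\Delta_l)$, let $\Sigma$ shift each block to the next, and let $\Pi$ project onto the first coordinate. Set
\[
J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad Z=\begin{bmatrix}\Sigma&-\Pi\\\Delta&\Sigma^*\end{bmatrix}.
\]
Let $b_0$ be the inclusion of the first block of the first half, and let $b=b_0\left[\begin{smallmatrix}v^*\\I\end{smallmatrix}\right]$. Then $V$ is
fixed, and $JZ$ and $JZ^2$ are symmetric and affine in $\Delta$. In the first half, $Z^jb$ is injective in block $j+1$ and zero in later blocks for
$j\le4$. So the rank assumption of Lemma \ref{lem:ext} holds.

Let $\tau=z^{-2}$. Without the term $-\Pi$, the matrix $Z$ is nilpotent and $b_0^*J(z-Z)^{-1}b_0=\diag(a,H)$. Restoring this rank-one term gives
\[
\det(I-Z/z)=1+a,\qquad G(z)=\frac{a}{1+a}\,vv^*+H .
\]
Thus $G(i)=0$. Fix $\arg\tau\in(0,\pi/k_1)$ and let $|\tau|\to0$. Then $\im G$ is the sum of a nonnegative multiple of $vv^*$, the matrix
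$|\tau|^{k_1}\sin(k_1\arg\tau)\,I$, and a term $o(|\tau|^{k_1})$. So it is eventually positive definite, and Lemma \ref{lem:ext} applies.

We have
\[
\chi:=\det(I-Z_K/z)=(1+a)\det(I-KG)=1+O(z^{-4}).
\]
Hence $\tr Z_K^2=0$, and $Z_K$ has real spectrum if and only if $\chi=1$ identically. If $x$ solves \eqref{eq:quad}, then $K=xx^*$ gives
$\chi=(1+a)(1-x^*Gx)=1$.

Conversely, suppose $\chi=1$, and put $x=Kv$. By the determinant formula for a rank-one update,
\begin{align*}
\chi&=\det(I-KH)\bigl(1+a-a\,v^*(I-KH)^{-1}Kv\bigr)\\
&\equiv(1-\tr KH)\bigl(1+a(1-v^*x)\bigr)-a\,x^*Hx\pmod{\tau^{2k_1}}.
\end{align*}
The coefficient of $\tau^2$ gives $v^*x=1$. It follows that
\[
\sum_j\tau^{k_j}\bigl(\tr KG_j+(\tau^2+\tau^3)\,x^*G_jx\bigr)\equiv0\pmod{\tau^{2k_1}}.
\]
The exponents here are distinct and less than $2k_1$. So $x^*G_jx=0$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:univ}]
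Let $\hat S$ and $\hat S'$ be the closures of the images of $S$ and $S'$ under $s\mapsto(1,s)/\|(1,s)\|$. Consider the compact set
$(\hat S\times\{0\})\cup(\hat S'\times\{1\})$, with coordinates $(y_0,\ldots,y_q,\mu)$. It is a finite union of sets defined by weak polynomial
inequalities \cite[Theorem 2.7.2]{BCR}. Introduce slack variables, the equation of a large sphere, and variables for monomials. The set then becomes
the projection of a compact real zero set of polynomials of degree at most $2$.

Add the equations $y_j-s_jy_0=0$, and call the resulting zero set $\mathcal V_s$. Since $S$ and $S'$ are closed, $s\in S'$ if and only if
$\mathcal V_s\neq\emptyset$, and $s\in S$ if and only if $\mathcal V_s$ has a point with $\mu=0$.

Let the unknown vector $x$ have one coordinate $x_\alpha$ for each monomial $\alpha$ of degree at most $2$, beginning with $x_1=1$, and two more
coordinates $w,w'$. Require that $\re(\bar x_\alpha x_\beta)$ depend only on $\alpha\beta$. These values then define a linear functional $\cL$ on
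polynomials of degree at most $4$. Require further that
\[
\cL(f\beta)=0,\qquad \re(\bar x_1w)=0,\qquad |w|^2=\cL(\mu),\qquad \|x\|^2=\rho|x_1|^2 .
\]
Here $f$ runs over the equations of $\mathcal V_s$, $\beta$ runs over the monomials of degree at most $2$, and $\rho$ is a large constant. This is a
system \eqref{eq:quad} whose matrices are affine in $s$.

A point of $\mathcal V_s$ gives a solution: evaluate the monomials, put $w=i\mu$, and choose a real $w'$ to satisfy the last equation. This solution
is real if $\mu=0$.

Conversely, let $x$ be a solution. If the $x_\alpha$ with $\deg\alpha=1$ are real, then on polynomials of degree at most $2$, $\cL$ is evaluation at a
point. This point lies in $\mathcal V_s$. If all of $x$ is real, then $w=0$, so the point has $\mu=0$. In the remaining case, the positive semidefinite
moment matrices of $\cL$ of orders $1$ and $2$ both have rank $2$. By the flat extension theorem of Curto and Fialkow \cite{CF}, equality of these ranks
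implies that $\cL$ is integration against a finitely supported positive measure. Since $\cL(f^2)=0$ for all $f$, its atoms lie in $\mathcal V_s$.

Thus the system has a real solution exactly when $s\in S$, and a complex solution exactly when $s\in S'$. Lemma \ref{lem:enc} completes the proof.
\end{proof}

\subsection{An example}

\begin{exam}
Take $d=p=2$, $G_1=\diag(-1,1)$ and $G_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The solutions of \eqref{eq:quad} are $(1,\pm i)$.
Lemma \ref{lem:enc} gives three real symmetric matrices of order $102$ that are $\C$-ASDC and are not $\R$-ASDC.\hfill$\diamond$
\end{exam}

\section{Conclusion and discussion}

The SDC property has a simple linear test that is independent of the field. Its limits behave differently. For singular triples they realize arbitrary
closed semialgebraic conditions, which may differ over $\R$ and $\C$. For nonsingular collections of $145$ matrices, reaching the limit can require
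exponentially high order.

The numbers $145$ and $8^9$ are not optimized, and we give no explicit values for $c$ and $\varepsilon_0$. The bounds in Theorem \ref{theo:main}(iv)
concern approximations with exactly $n$ terms. They do not imply a large gap between rank and border rank. For three slices, one of them nonsingular,
and border rank $n$, the order is polynomial \cite{GKO}. We do not know whether it can be exponential for four slices, or where its worst case lies between
$2^{\Omega(n)}$ and $2^{O(n^2)}$.

\end{document}
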